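# Minimum-Diameter Selection in Byzantine Learning: Tight Hardness under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server that receives $n$ gradient estimates, up to $f$ of them Byzantine, may keep the $n-f$ vectors of smallest Euclidean diameter. Blanchard, El Mhamdi, Guerraoui and Stainer set this rule aside because of its exponential cost, and proposed Krum instead. We ask how closely the rule can be imitated in polynomial time, on worst-case inputs.

Standard techniques offer two compromises: discard $f$ vectors and lose a factor $\sqrt2+\varepsilon$ on the diameter, or discard $2f$ vectors and lose nothing. We show that, under the Unique Games Conjecture, it is NP-hard to discard at most $(2-\varepsilon)f$ vectors while losing a factor at most $\sqrt2-\varepsilon$. This holds for every fixed Byzantine proportion in $(0,1/2)$, already in dimension $d=O(\log n)$. The main tool is an unconditional embedding that represents each vertex of a bounded-degree graph by a cloud of vectors. Without the conjecture, we show that every factor below $1.3$ is NP-hard when only $f$ vectors may be discarded. Finally, under the Strong Exponential Time Hypothesis, Krum cannot be computed exactly in time $n^{2-\varepsilon}\,\mathrm{poly}(d)$.

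## 1 Introduction

In distributed stochastic gradient descent, workers send gradient estimates to a server, which combines them into an update. A single worker that sends arbitrary vectors can control their average. The server therefore needs a way of deciding which vectors to trust.

Blanchard, El Mhamdi, Guerraoui and Stainer [1] describe two robust ways of doing so. Their *majority-based* approach keeps the $n-f$ vectors of smallest diameter, and they reject it as exponentially expensive. Their *Krum* function examines only the nearest neighbors of each vector, and runs in time $O(n^2(d+\log n))$. The first approach nevertheless became a reference rule, under the names Brute and Minimum Diameter Averaging [2, 3].

The question of this paper is how much of the majority-based approach an efficient algorithm can recover.

**Contributions.** An algorithm may compromise on the number of discarded vectors, on the diameter, or on both. Say that it computes a $(\beta,c)$-*selection* if it discards at most $\beta f$ vectors and the others have diameter at most $c$ times the optimum. Known techniques give polynomial time when $\beta\ge2$ or $c>\sqrt2$.

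Our main result is that, under the Unique Games Conjecture, the problem is NP-hard whenever
$$\beta<2\qquad\text{and}\qquad c<\sqrt2 .$$
Under this conjecture, both constants are thus optimal, and there is no trade-off between them. Discarding $1.99f$ vectors instead of $f$ does not improve the threshold $\sqrt2$. Only the boundary $c=\sqrt2$, $\beta<2$ is left undecided.

The difficulty lies in the Euclidean geometry. For arbitrary metrics, hardness follows from vertex cover, by giving length $2$ to edges and length $1$ to non-edges. In Euclidean space, the folklore embedding of cubic graphs by signed incidence vectors gives only the ratio $2/\sqrt3$. To reach $\sqrt2$, we make conflicting vectors almost antipodal, while keeping all angles within the hidden solution at most slightly above $90^\circ$. We achieve this by replacing each vertex with polynomially many vectors.

Two short reductions complete the picture. For $\beta=1$ and $c<1.3$, the problem is NP-hard unconditionally, and requires exponential time under the Exponential Time Hypothesis. Under the strong form of that hypothesis, the exponent $2$ in the running time of Krum is optimal.

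**Paper Organization.** Section 2 gives the model and the complexity assumptions. Section 3 defines approximate selection, recalls the algorithms and proves the bound $1.3$. Section 4 constructs the embedding, and Section 5 derives the main result. Section 6 treats Krum. Section 7 discusses earlier work and open questions.

## 2 Model

The server receives $V_1,\dots,V_n\in\mathbb Q^d$ and knows a bound $f<n/2$ on the number of Byzantine workers. Vectors are always counted with multiplicity. For $S\subseteq\{1,\dots,n\}$, let
$$\operatorname{diam}(S)=\max_{i,j\in S}\lVert V_i-V_j\rVert,\qquad D_f=\min_{|S|=n-f}\operatorname{diam}(S),$$
where the norm is Euclidean. In all lower bounds, $\rho\in(0,1/2)$ is an arbitrary fixed rational and $f=\lfloor\rho n\rfloor$. The condition $2f+2<n$ of [1] then holds for large $n$. Note that $n=\lceil f/\rho\rceil$ implies $f=\lfloor\rho n\rfloor$.

We use the Exponential Time Hypothesis (ETH) and its strong form (SETH) through two standard consequences.

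- Under ETH, Max-Cut on graphs with $m$ edges cannot be solved in time $2^{o(m)}$. This follows from [4] and the usual linear-size reductions.
- Under SETH, for no $\varepsilon>0$ can one decide in time $M^{2-\varepsilon}\,\mathrm{poly}(k)$ whether two sets $A,B\subseteq\{0,1\}^k$ of size $M$ contain an orthogonal pair $a\in A$, $b\in B$ [5].

A *unique game* with $R$ labels is a bipartite multigraph with sides $U,U'$ and a permutation $\pi_e$ of $\{1,\dots,R\}$ for each edge $e$. A labeling $L$ satisfies $e=uv$, where $u\in U$, if $\pi_e(L(u))=L(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

The *Unique Games Conjecture* [6] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. One may assume that all vertices of $U$ have the same degree [7, Section 3].

## 3 Approximate Selection

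**Definition 1.** Let $\beta,c\ge1$. A *$(\beta,c)$-selection* is a set $T$ with $|T|\ge n-\beta f$ and $\operatorname{diam}(T)\le c\,D_f$.

The algorithms below are not new. Items (a) and (b) are the textbook branching and matching arguments for vertex cover. Item (c) is a simple form of the enclosing-ball method of [8].

**Lemma 1.** *One can compute*

*(a) a $(1,1)$-selection in time $2^f\,\mathrm{poly}(n,d)$;*

*(b) a $(2,1)$-selection in time $O(n^2(d+\log n))$;*

*(c) a $(1,\sqrt2+\varepsilon)$-selection in polynomial time, for every fixed $\varepsilon>0$.*

*Proof.* Let $S$ be an optimal set. Every pair at distance greater than $D_f$ has a member outside $S$.

(a) Try all ways of deleting, $f$ times, one member of the farthest remaining pair. One branch deletes only vectors outside $S$ as long as the diameter exceeds $D_f$.

(b) Sort the pairs by distance and delete, $f$ times, both members of the farthest remaining pair. If the diameter still exceeded $D_f$, there would be $f+1$ disjoint pairs, each with a member outside $S$.

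(c) By Jung's theorem, the vectors of $S$ lie in a ball of radius $r\le D_f/\sqrt2$ whose center is a convex combination of them. Draw $k$ of them independently with the weights of this combination. Their average is at mean squared distance at most $r^2/k$ from the center. Some average of $k$ inputs therefore has $n-f$ vectors within distance $r(1+k^{-1/2})$. Enumerate the $n^k$ averages, take the $n-f$ vectors nearest to each, and return the best set. The choice $k=\lceil2/\varepsilon^2\rceil$ suffices. ∎

Our first lower bound shows that, under ETH, the exponential cost noted in [1] is unavoidable, even with some slack on the diameter.

**Proposition 1.** *For $c<1.3$, computing a $(1,c)$-selection is NP-hard. Under ETH, it cannot be done in time $2^{o(n)}$, even when $d\le n$.*

*Proof.* Consider a graph with $m$ edges and no isolated vertex, and a target cut size $k\le m$. Let $(e_a)$ be the standard basis indexed by the vertices. For each vertex $a$, take $\deg(a)$ copies of $e_a$ and $\deg(a)$ copies of $-e_a$. For each edge $ab$, take the two vectors $\pm0.7(e_a-e_b)$. This gives $6m$ vectors. Set $f=4m-k$ and $n=\lceil f/\rho\rceil>6m$, and add $n-6m$ zero vectors.

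Suppose that signs $x_a\in\{\pm1\}$ cut at least $k$ edges. Keep the zero vectors, the copies of each $x_ae_a$, and the vector $0.7(x_ae_a+x_be_b)$ of each cut edge. We have kept at least $n-f$ vectors. They lie in one orthant of the unit ball, so $D_f\le\sqrt2$.

Conversely, suppose that $|T|\ge n-f$ and $\operatorname{diam}(T)^2<3.38=2\cdot1.3^2$. Opposite nonzero vectors are at squared distance at least $3.92$, so $T$ contains no such pair. Call $a$ *present* if $T$ contains a copy of $x_ae_a$ for some sign $x_a$. Choose $x_a$ arbitrarily for the absent vertices.

An edge vector whose $a$-th coordinate has sign $-x_a$ is at squared distance $1.7^2+0.7^2=3.38$ from $x_ae_a$. Hence an edge with two present ends contributes a vector to $T$ only if it is cut. The number of nonzero vectors in $T$ is thus at most
$$\sum_{a\text{ present}}\deg(a)+\operatorname{cut}(x)+\sum_{a\text{ absent}}\deg(a)=2m+\operatorname{cut}(x).$$
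It is also at least $6m-f=2m+k$, so $\operatorname{cut}(x)\ge k$.

A $(1,c)$-selection therefore decides Max-Cut. Since $n=O(m)$, both claims follow. ∎

## 4 The Cloud Embedding

From now on, graphs may have loops and parallel edges. The *density* of a subset of a finite set is the fraction of the elements that it contains. An *independent set* contains no edge and no loop.

**Definition 2.** A set of vertices is *$w$-wide* if no walk of odd length less than $w$ has both of its ends, possibly equal, in the set.

We would like edges to become almost antipodal pairs, and wide sets to become sets with almost nonnegative inner products. One unit vector per vertex cannot do this in general, since a random hyperplane would then cut almost all edges of the graph.

We use instead a *cloud* of vectors for each vertex. Each cloud is a product space, so that any two dense subsets of it come close to each other. This prevents a dense subset of a cloud from avoiding conflict with a dense subset of an adjacent cloud.

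**Proposition 2.** *For every $\delta\in(0,1/6)$ there is an integer $w\ge2$ with the following property. For every fixed $\Delta\ge2$, a polynomial-time algorithm maps each graph $H$ of maximum degree at most $\Delta$ to a list of $N\ge1/\delta$ rational vectors of dimension $O(\log N)$, such that:*

*(i) if $H$ has a $w$-wide set of density $\sigma$, then some $\sigma N$ of the vectors have norm at most $1$ and pairwise squared distances at most $2+4\delta$;*

*(ii) if $H$ has no independent set of density at least $\delta$, then every set of at least $2\delta N$ of the vectors contains two at squared distance at least $4-24\delta$.*

The construction first maps the vertices to a discrete torus, where short odd walks are detected by the maximum norm. That norm is far from Euclidean. It is, however, a quotient of an $\ell_1$ norm, and $\ell_1$ distances can be turned into inner products. The clouds are products of fibers of the quotient map.

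We start with this map. Given integers $w$ and $q$, let
$$\Sigma=\{-2,\dots,2\}^q,\qquad Z=\mathbb Z_{4w}^{\Sigma},\qquad p:Z\to\mathbb Z_{4w}^q,\quad p(z)=\sum_{s\in\Sigma}z_s\,s.$$
The map $p$ is a surjective homomorphism with a nontrivial kernel. The basis element $e_s\in Z$ satisfies $p(e_s)=s$. Call an element of $\mathbb Z_{4w}^q$ *large* if one of its coordinates is at cyclic distance at least $w$ from $0$.

**Lemma 2.** *For every $\delta\in(0,1)$ there is a $w\ge2$ such that, for every $q$, there are rational vectors $\Phi(z)$, $z\in Z$, for which $K(z,z')=\frac12\langle\Phi(z),\Phi(z')\rangle$ satisfies:*

*(a) $|K(z,z')|\le1$;*

*(b) if $p(z+z')$ is large, then $K(z,z')\ge-\delta$;*

*(c) if $p(2z)$ is large, then $K(z,e_s-z)\le-1+2\delta$ for all $s\in\Sigma$.*

*Proof.* Choose two rational unit vectors in the plane with inner product $\theta\in[1-\delta,1)$. Choose $w\ge2$ with $\theta^{w/2-1}\le\delta$.

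Let $|z|$ be the sum of the cyclic distances from the coordinates of $z$ to $0$. Each coordinate of $p(z)$ is within cyclic distance $2|z|$ of $0$. Hence $|z|\ge w/2$ whenever $p(z)$ is large.

The cycle $\mathbb Z_{4w}$ embeds isometrically in the Hamming cube $\{0,1\}^{2w}$: switch the bits on one by one, then off in the same order. Thus $Z$, with the distance $|z-z'|$, embeds isometrically in a cube. Replace the two bit values by our two unit vectors and take the tensor product. This yields rational unit vectors $\varphi(z)$ with $\langle\varphi(z),\varphi(z')\rangle=\theta^{|z-z'|}$.

Set $\Phi(z)=\varphi(z)-\varphi(-z)$. Then
$$K(z,z')=\theta^{|z-z'|}-\theta^{|z+z'|},$$
which gives (a). In case (b), $K(z,z')\ge-\theta^{w/2}\ge-\delta$. In case (c),
$$K(z,e_s-z)=\theta^{|2z-e_s|}-\theta\le\theta^{w/2-1}-\theta\le-1+2\delta.\qquad∎$$

We also need concentration of measure in the following form [9]. *In a product of $r$ finite sets, any two subsets of density at least $\delta$ contain points that differ in at most $\sqrt{2r\ln(1/\delta)}$ coordinates.*

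*Proof of Proposition 2.* Take $w$ from Lemma 2, and set $\mu=\delta/(2\Delta^w)$ and $q=\lceil4^{1/\mu}\rceil$. Write $|H|$ for the number of vertices. Let $r$ be the smallest integer such that
$$2^r\ge|H|,\qquad r\ge2\delta^{-2}\ln(1/\delta),\qquad 2r\text{ is a perfect square}.$$
The group $Z$ has constant size, and $r=O(1+\log|H|)$.

*(Colorings).* We give each vertex $a$ a word $(\chi_1(a),\dots,\chi_r(a))\in\{1,\dots,q\}^r$, so that distinct vertices agree in at most $\mu r$ positions. A word excludes at most $2^rq^{(1-\mu)r}\le2^{-r}q^r$ words. A greedy search therefore succeeds, and it takes polynomial time.

For vertices $a,b$, possibly equal, call a position $j$ *good for $(a,b)$* if no vertex other than $a$, at distance less than $w$ from $a$ or from $b$, has color $\chi_j(a)$ under $\chi_j$. At most $2\Delta^w$ vertices lie within these distances. Hence all but at most $2\Delta^w\mu r=\delta r$ positions are good.

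*(Coordinates).* Fix a position $j$ and a color $i$. Let $\mathrm{ev}_{j,i}(a)$ be the length of the shortest even walk from $a$ to a vertex of color $i$ under $\chi_j$, or $w$ if no such walk is shorter than $w$. Define $\mathrm{od}_{j,i}(a)$ in the same way with odd walks. Let
$$\psi_j(a)=\big(\mathrm{od}_{j,i}(a)-\mathrm{ev}_{j,i}(a)\big)_{i=1}^q\in\{-w,\dots,w\}^q,$$
which we also read modulo $4w$.

If $ab$ is an edge, adding it to a walk changes the parity of the walk. So $|\mathrm{od}_{j,i}(a)-\mathrm{ev}_{j,i}(b)|\le1$, and likewise with $a,b$ exchanged. Therefore
$$\psi_j(a)+\psi_j(b)\in\Sigma\quad\text{for every edge }ab\text{ and every }j.\tag{1}$$

Now suppose that $\{a,b\}$ is $w$-wide and that $j$ is good for $(a,b)$. Put $i=\chi_j(a)$. A walk of length less than $w$ from $a$ or $b$ to a vertex of color $i$ must end at $a$, so its length is even. Thus $\mathrm{od}_{j,i}(a)=\mathrm{od}_{j,i}(b)=w$, while $\mathrm{ev}_{j,i}(a)=0$. The $i$-th coordinate of $\psi_j(a)+\psi_j(b)$ lies in $[w,2w]$. Therefore
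$$\psi_j(a)+\psi_j(b)\text{ is large if }\{a,b\}\text{ is }w\text{-wide and }j\text{ is good for }(a,b).\tag{2}$$

*(Clouds).* The cloud of $a$ is
$$C_a=p^{-1}(\psi_1(a))\times\dots\times p^{-1}(\psi_r(a)).$$
The list has one entry for each pair $(a,\mathbf z)$ with $\mathbf z\in C_a$. All clouds have size $|\ker p|^r$. Hence $N=|H|\cdot|\ker p|^r$ is polynomial in $|H|$, and $N\ge2^r\ge1/\delta$.

If $\{a\}$ is $w$-wide, the entry $(a,\mathbf z)$ is the vector
$$X(\mathbf z)=\frac1{\sqrt{2r}}\big(\Phi(z_1),\dots,\Phi(z_r)\big).$$
It is rational and has dimension $O(r)=O(\log N)$. Moreover,
$$\langle X(\mathbf z),X(\mathbf z')\rangle=\frac1r\sum_{j=1}^rK(z_j,z'_j),\tag{3}$$
so its norm is at most $1$.

The remaining entries are called *remote*. We place them at the points $3,6,9,\dots$ of the first axis. A remote entry is at distance at least $2$ from every other entry.

*(Wide sets).* Let $S$ be $w$-wide, of density $\sigma$. Its clouds contain $\sigma N$ entries, none of them remote. Take $a,b\in S$, $\mathbf z\in C_a$ and $\mathbf z'\in C_b$. By (2) and Lemma 2(b), each position that is good for $(a,b)$ has $K(z_j,z_j')\ge-\delta$. At the at most $\delta r$ other positions, $K(z_j,z'_j)\ge-1$. The inner product (3) is thus at least $-2\delta$, and the squared distance is at most $2+4\delta$. This proves (i).

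*(Dense sets).* Assume the hypothesis of (ii), and let $T$ contain at least $2\delta N\ge2$ entries. If one of them is remote, we are done, so assume that none is.

The vertices $a$ for which $T$ has density at least $\delta$ in $C_a$ form a set of density at least $\delta$. This set contains an edge $ab$. Since no entry of $T$ is remote, $\{a\}$ is $w$-wide. In particular, $a\ne b$.

By (1), $s_j=\psi_j(a)+\psi_j(b)$ belongs to $\Sigma$. The map
$$\mathbf z\mapsto(e_{s_1}-z_1,\dots,e_{s_r}-z_r)$$
is a bijection from $C_a$ to $C_b$. Apply concentration in $C_b$ to the image of the entries of $T$ over $a$, and to the entries of $T$ over $b$. We obtain $(a,\mathbf z),(b,\mathbf z')\in T$ with $z'_j=e_{s_j}-z_j$ at all but at most $\sqrt{2r\ln(1/\delta)}\le\delta r$ positions.

All but at most $2\delta r$ positions satisfy this equality and are good for $(a,a)$. At these positions $p(2z_j)$ is large by (2), so $K(z_j,z'_j)\le-1+2\delta$ by Lemma 2(c). Elsewhere $K(z_j,z'_j)\le1$. The inner product (3) is therefore at most $-1+6\delta$, and
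$$\lVert X(\mathbf z)-X(\mathbf z')\rVert^2\ge-4\langle X(\mathbf z),X(\mathbf z')\rangle\ge4-24\delta.$$
This proves (ii). ∎

## 5 Hardness Analysis

We can now state the main result.

**Proposition 3.** *Assume the Unique Games Conjecture. Fix a rational $\varepsilon\in(0,0.4)$, and let $f=\lfloor\rho n\rfloor$. There are constants $C,D>0$ such that, given $n$ vectors of dimension at most $C\log n$, it is NP-hard to distinguish the following cases:*

*(yes) some $n-f$ of the vectors have diameter at most $D$;*

*(no) every set of at least $n-(2-\varepsilon)f$ of the vectors has diameter greater than $(\sqrt2-\varepsilon)D$.*

*Consequently, under the conjecture, computing a $(\beta,c)$-selection is NP-hard for all fixed $\beta<2$ and $c<\sqrt2$.*

In view of Proposition 2, we need hard graphs of bounded degree whose hidden independent set is wide.

**Lemma 3.** *Assume the Unique Games Conjecture. For all $\delta\in(0,1/6)$ and $w\ge2$, there is a $\Delta\ge2$ for which it is NP-hard to distinguish, among graphs of maximum degree at most $\Delta$, those with a $w$-wide set of density at least $1/2-\delta$ from those with no independent set of density at least $\delta$.*

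The proof encodes labels as coordinates in a power of a long odd cycle, and then reduces the degree. The resulting degree does not depend on the error $\eta$ of the game. We can therefore afford to delete a whole neighborhood of each faulty edge.

We use two published facts. For $g:\mathbb Z_m^R\to[0,1]$, let $I_i^{\ell}(g)$ be the sum of the squared moduli of the Fourier coefficients $\hat g(\xi)$ such that $\xi_i\ne0$ and $\xi$ has at most $\ell$ nonzero entries. This quantity is convex in $g$ and at most $1$, and $\sum_iI_i^\ell(g)\le\ell$.

**Fact A** (Dinur, Mossel and Regev [10, Theorem 3.1]). *For every odd $m\ge3$ and every $\delta>0$ there are $\gamma,\tau>0$ and an integer $\ell$, independent of $R$, with the following property. Let $x$ be uniform in $\mathbb Z_m^R$, and let $y-x$ be independent of $x$ and uniform in $\{\pm1\}^R$. If $g:\mathbb Z_m^R\to[0,1]$ satisfies $\mathbb Eg\ge\delta/2$ and $\mathbb E[g(x)g(y)]<\gamma$, then $I_i^\ell(g)\ge\tau$ for some $i$.*

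This is their theorem applied to the random walk on the $m$-cycle. That walk is symmetric, and its nontrivial eigenvalues have modulus at most $\cos(\pi/m)<1$.

**Fact B** (explicit expanders, see [11]). *For every $\lambda>0$ there is a $k\ge2$ such that, on any given number of vertices, one can construct in polynomial time a $k$-regular multigraph whose normalized adjacency matrix has all nontrivial eigenvalues in $[-\lambda,\lambda]$.*

*Proof of Lemma 3.* Choose an odd $m\ge w/\delta$, and take $\gamma,\tau,\ell$ from Fact A. Take $k$ from Fact B with $\lambda=\delta\gamma/8$, and set $\Delta=k^2$. Finally, choose $\eta>0$ with
$$2\eta\Delta^{w+1}\le\frac\delta2,\qquad\eta<\frac{\delta\tau^2}{16\ell}.$$
Consider a unique game with the number $R$ of labels that the conjecture provides for $\eta$.

*(The graph).* The vertices of $H$ are the tuples $\omega=(u,e,e',x,y)$, where $u\in U$, where $e,e'$ are edges at $u$, and where $x,y\in\mathbb Z_m^R$ satisfy $y-x\in\{\pm1\}^R$. There are polynomially many. Put $\bar\omega=(u,e',e,y,x)$.

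For $e=uv$, define $x^e$ by $x^e_{\pi_e(i)}=x_i$, and call $(v,x^e)$ the *type* of $\omega$. Place an expander from Fact B on the tuples of each type. An edge of $H$ consists of an expander step, the move $\omega\mapsto\bar\omega$, and another expander step. The graph $H$ is undirected and $\Delta$-regular.

*(Games of high value).* Let $L$ satisfy a fraction at least $1-\eta$ of the edges. For $\omega$ of type $(v,x^e)$, put $h(\omega)=x^e_{L(v)}$. The function $h$ depends only on the type, and is uniformly distributed on $\mathbb Z_m$.

Call an edge of $H$ *faulty* if the values of $h$ at its ends do not differ by $\pm1$. If $L$ satisfies $e$ and $e'$, then $h(\omega)=x_{L(u)}$ and $h(\bar\omega)=y_{L(u)}$ differ by $\pm1$. The middle move of a uniform directed edge starts at a uniform tuple, in which $e$ and $e'$ are each uniform. Hence at most a fraction $2\eta$ of the directed edges are faulty, and at most a fraction $2\eta\Delta$ of the vertices meet a faulty edge.

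Delete all vertices at distance less than $w$ from these. The deleted set has density at most $2\eta\Delta^{w+1}\le\delta/2$. Let $S$ consist of the remaining vertices for which $h$ is an even integer in $[0,m-w]$. Its density is at least
$$\frac{m-w}{2m}-\frac\delta2\ge\frac12-\delta.$$

A walk in $H$ of odd length less than $w$ that starts in $S$ uses no faulty edge. Modulo $m$, it changes $h$ by an odd integer of absolute value less than $w$. Two values of $h$ on $S$ differ by an even integer of absolute value at most $m-w$. These two integers are distinct and less than $m$ apart, so they are not congruent modulo $m$. The walk cannot end in $S$, and $S$ is $w$-wide.

*(Games of low value).* Suppose that $H$ has an independent set $T$ of density at least $\delta$. We show that the value of the game exceeds $\eta$.

Give the vertices of $H$ the uniform measure. Let $B$ be the operator of one expander step, $P$ the operator that averages within each type, and $J$ the operator of $\omega\mapsto\bar\omega$. These are symmetric contractions, and $\lVert B-P\rVert\le\lambda$. With $t=P\mathbf 1_T$, independence gives
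$$0=\langle\mathbf 1_T,BJB\,\mathbf 1_T\rangle\ge\langle t,Jt\rangle-2\lambda.$$

Write $t_v(x)$ for the value of $t$ on the type $(v,x)$. Let $g_u(x)$ be the average of $t_v(x^e)$ over the edges $e=uv$ at $u$. Then
$$\mathbb E_u\,\mathbb E g_u\ge\delta,\qquad\mathbb E_u\,\mathbb E[g_u(x)g_u(y)]=\langle t,Jt\rangle\le\frac{\delta\gamma}4.$$
At least a fraction $\delta/2$ of the $u\in U$ have $\mathbb Eg_u\ge\delta/2$. At most a fraction $\delta/4$ have $\mathbb E[g_u(x)g_u(y)]\ge\gamma$. By Fact A, at least a fraction $\delta/4$ have a coordinate $L(u)$ with $I^\ell_{L(u)}(g_u)\ge\tau$.

For such a vertex $u$, convexity gives $\mathbb E_{e=uv}\,I^\ell_{\pi_e(L(u))}(t_v)\ge\tau$. So for at least a fraction $\tau/2$ of the edges $e=uv$, the label $\pi_e(L(u))$ belongs to the list
$$\{i:I_i^\ell(t_v)\ge\tau/2\}.$$
This list has at most $2\ell/\tau$ members. Label each $v$ with a uniformly random member of its list, and choose all undefined labels arbitrarily. The expected fraction of satisfied edges is at least
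$$\frac\delta4\cdot\frac\tau2\cdot\frac\tau{2\ell}>\eta.\qquad∎$$

*Proof of Proposition 3.* Set $\delta=\varepsilon/12$ and $D=\sqrt{2+4\delta}$. Take $w$ from Proposition 2, and then $\Delta$ from Lemma 3. Apply Proposition 2 to a graph from Lemma 3, obtaining $N$ vectors. Set
$$f=\lceil(1/2+\delta)N\rceil\le(1/2+2\delta)N,\qquad n=\lceil f/\rho\rceil>N,$$
and add $n-N$ zero vectors. The dimension is $O(\log n)$.

Suppose that the graph has a $w$-wide set of density at least $1/2-\delta$. The vectors given by Proposition 2(i), together with the added zero vectors, number at least $n-f$. Their diameter is at most $D$.

Suppose instead that the graph has no independent set of density at least $\delta$. After at most $(2-\varepsilon)f$ deletions, the number of the original $N$ vectors that remain is at least
$$N-(2-\varepsilon)(1/2+2\delta)N\ge(\varepsilon/2-4\delta)N=2\delta N.$$
By Proposition 2(ii), their diameter divided by $D$ is at least
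$$\sqrt{\frac{4-24\delta}{2+4\delta}}\ge\sqrt2\,(1-8\delta)>\sqrt2-\varepsilon.$$

Finally, if $\beta\le2-\varepsilon$ and $c\le\sqrt2-\varepsilon$, the diameter of any $(\beta,c)$-selection tells the two cases apart. ∎

## 6 The Cost of Krum

Krum gives each vector a score, the sum of its squared distances to its $n-f-2$ nearest neighbors, and returns a vector of smallest score [1]. If the sum ran over all vectors, the scores could be computed in time $O(nd)$ from the barycenter. Leaving out the farthest vectors is enough to encode a farthest-pair problem, whose hardness under SETH is known [12].

**Proposition 4.** *Under SETH, for no $\varepsilon>0$ can the output of Krum be computed exactly in time $n^{2-\varepsilon}\,\mathrm{poly}(d)$.*

*Proof.* Let $A,B\subseteq\{0,1\}^k$ have size $M$, and put $t=k+1$. For $a\in A$ and $b\in B$, define vectors of dimension $3k+1$ by
$$u_a=(a,\mathbf 1-a,\mathbf 0,t),\qquad u_b=(b,\mathbf 0,\mathbf 1-b,-t).$$
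They have squared norm $k+t^2$. Inner products within one side are positive, and $\langle u_a,u_b\rangle=\langle a,b\rangle-t^2$.

Let $s_1,s_2,s_3$ be the cyclic shifts of $(1,-1,0)$. Call the $6M$ vectors $u\otimes s_i$ *ordinary*. Two of them with the same $s_i$ have inner product at least $-2t^2$, with equality exactly when they come from an orthogonal pair $a\in A$, $b\in B$. Two with different $s_i$ have inner product at least $-(k+t^2)>-2t^2$.

Choose $n\le12M$ with $n-\lfloor\rho n\rfloor=6M$. Add $f=\lfloor\rho n\rfloor$ vectors along one axis, so far from the ordinary vectors and from each other that they are neither selected nor counted in an ordinary score. Polynomially large coordinates suffice.

The ordinary vectors have equal norms and sum to zero. The sum of the squared distances from one of them to all the others is thus a constant. Since $n-f-2=6M-2$, the score of an ordinary vector is this constant minus its largest squared distance to an ordinary vector.

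Krum therefore returns a member of an ordinary pair of smallest inner product. One scan determines whether this inner product is $-2t^2$, that is, whether $A,B$ contain an orthogonal pair. ∎

## 7 Concluding Remarks

Later analyses of Krum and related rules, such as [13, 14], bound the error of the aggregate. Our results concern the cost of finding the selected set. They do not say that Byzantine resilience is hard to achieve, since a resilient rule need not exhibit a set of small diameter.

In the plane, a subset of given size and minimum diameter can be found in polynomial time [15]. In high dimension, the variant that minimizes the radius is NP-hard but admits an approximation scheme [8, 16]. The closest hardness result known to us is that of Fleischmann, Karlov, Karthik, Padaki and Zharkov [17]. For the different problem of partitioning Euclidean points into three clusters of small diameter, they prove NP-hardness within $1.304$, against an upper bound of $\sqrt2+\varepsilon$. We know of no earlier tight bound for the problem with discarded points.

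Proposition 3 is a geometric strengthening of the theorem of Khot and Regev [7] that vertex cover is hard to approximate within $2-\varepsilon$ under the Unique Games Conjecture. Their statement follows by joining the pairs at distance greater than $(\sqrt2-\varepsilon)D$. Lemma 3 is close to the result of Bansal and Khot on almost bipartite graphs [18]. Its proof combines the standard influence decoding [10, 19] with the zig-zag product [20]. The term "wide" is borrowed from the wide colorings of [21].

The new ingredient is Proposition 2. It draws on the use of quotients of cubes to produce non-Euclidean metrics [22], on graph covers that embed in Hilbert space [23], and on almost antipodal graphs with small independent sets [24]. It carries these ideas out for every bounded-degree graph, with polynomial size and with control of densities.

Several questions remain. First, we do not settle the boundary $c=\sqrt2$, $\beta<2$. Second, without the Unique Games Conjecture, our arguments leave the range from $1.3$ to $\sqrt2$ undecided for $\beta=1$. Third, our instances are worst-case ones, and the threshold may be lower when the correct gradients follow a specific distribution, such as a Gaussian.
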